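\documentclass[12pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{a4wide}

\newtheorem{theoreme}{Theorem}
\newtheorem{lemme}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}

\begin{document}
\title{\bf An iterated logarithm in the rate of convergence in the central limit theorem for martingale transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textsc{Abstract:} Let $(\zeta_k)$ be i.i.d.\ with mean $0$, variance $1$ and finite third moment $\mu\ne0$. We stop the sums $\sum A_{k-1}\zeta_k$ when their conditional variance reaches $n$ and divide them by $\sqrt n$. Over all adapted nondecreasing sequences $(A_k)$ in $(0,1]$, the largest uniform distance to the normal law is shown to be equivalent to $|\mu|\log\log n/(3\sqrt{2\pi n})$. When the third moment condition is strengthened by a logarithm, we determine this distance up to $O(n^{-1/2})$. Under a conditional form of the stronger condition, we also find the exact rate for martingales whose ratio of third to second conditional moments has bounded $q$-variation, for every $q\ge1$.

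\begin{center}\textbf{Un logarithme it\'er\'e dans la vitesse de convergence dans le th\'eor\`eme limite central pour les transform\'ees de martingale}\end{center}

\textsc{R\'esum\'e:} Pour les sommes arr\^et\'ees $\sum A_{k-1}\zeta_k$, o\`u $(A_k)$ est adapt\'ee, croissante, \`a valeurs dans $(0,1]$, et o\`u les $\zeta_k$ sont i.i.d., centr\'ees, r\'eduites, de moment d'ordre trois fini $\mu\neq0$, la plus grande erreur de l'approximation normale est \'equivalente \`a $|\mu|\log\log n/(3\sqrt{2\pi n})$.

\section{Introduction}

Let $(X_k)_{k\ge1}$ be square integrable martingale differences with respect to a filtration $(\F_k)_{k\ge0}$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and set
$$S_k=\sum_{i=1}^kX_i,\qquad \sigma_k^2=\E(X_{k+1}^2|\F_k),\qquad V_k=\sum_{i=0}^{k-1}\sigma_i^2 .$$
It is assumed throughout that $V_k\to\infty$ a.s. For real $n>0$, put
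$$\nu(n)=\inf\{k\ge0:\ V_{k+1}\ge n\},\qquad S'_{\nu(n)}=S_{\nu(n)}+\sqrt{\gamma(n)}\,X_{\nu(n)+1},$$
$$F_n(x)=\PP(S_{\nu(n)}\le x\sqrt n),\qquad H_n(x)=\PP(S'_{\nu(n)}\le x\sqrt n),$$
where $\gamma(n)\in(0,1]$ is determined by $V_{\nu(n)}+\gamma(n)\sigma^2_{\nu(n)}=n$.

For i.i.d.\ summands with three moments, the Berry--Esseen theorem bounds $|F_n-\Phi|$ by a multiple of $n^{-1/2}$. Ibragimov (\cite{Ibr}, 1963) obtained the order $n^{-1/4}$ for stopped sums of bounded martingale differences. Ouchti (\cite{Ou}, 2005) extended this to a class which contains all sequences with
\begin{equation}\label{third}
\E(|X_{k+1}|^3|\F_k)\le M\sigma_k^2\quad\text{a.s.}
\end{equation}
When the total conditional variance is a constant $n$, as it is for $S'_{\nu(n)}$, the optimal rate under (\ref{third}) is now known to be $n^{-1/2}\log n$ (Bolthausen (\cite{Bol}, 1982), El Machkouri and Ouchti (\cite{EO}, 2007), Fan (\cite{Fan}, 2019)). The logarithm has been removed under conditions which make the conditional third moments nonrandom, or nearly so (\cite{Bol}, Renz (\cite{Renz}, 1996)). In particular, Wu, Ma, Sang and Fan (\cite{WMSF}, 2020) reach $n^{-1/2}$ when these moments vanish and the analogue of (\ref{third}) holds with an exponent greater than $3$.

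The theorem of \cite{Ou} is illustrated there by the transforms $X_k=A_{k-1}\zeta_k$ of a noise $(\zeta_k)$ by a sequence with $|A_k|$ \emph{nondecreasing}. In that example $(A_k)$ is independent of the noise, so for a bounded sequence and an i.i.d.\ noise one can condition on $(A_k)$ and get the rate $n^{-1/2}$. The theorem, however, also allows $A_k$ to depend on $\zeta_1,\dots,\zeta_k$. This suggests a question. A gambler watches the game and may raise his stake up to a fixed limit, but may never lower it. How far from the normal law can he bring his stopped gain? For a skewed noise, the general bound above gives $n^{-1/2}\log n$.

We show that the answer is of order $n^{-1/2}\log\log n$, and we find the constant, assuming only three moments. With a slightly stronger moment condition, we identify every term of larger order than $n^{-1/2}$ and show that the loss occurs on one side of $\Phi$ only. Under a conditional form of that condition, we bound the error for general martingales by the variation of the ratio of their third and second conditional moments. This gives a family of exact rates lying between those of \cite{WMSF} and \cite{Bol}. To our knowledge these rates are new.

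\section{Main results}

Let $\zeta$ satisfy $\E\zeta=0$, $\E\zeta^2=1$, $\E|\zeta|^3<\infty$, and put $\mu=\E\zeta^3$. Let each $\zeta_k$ have the law of $\zeta$, be $\F_k$-measurable and be independent of $\F_{k-1}$. A \emph{transform} is a sequence $X_k=A_{k-1}\zeta_k$ where $A=(A_k)_{k\ge0}$ is adapted. We use the notation
$$\Lambda(T)=2\log(e+T)+\log\log(e+T),\qquad \beta_n=\E\bigl\{|\zeta|^3\log\bigl(2+\min(|\zeta|,\log n)\bigr)\bigr\}.$$
Thus $\Lambda(\log n)=2\log\log n+\log\log\log n+o(1)$. By dominated convergence $\beta_n=o(\log\log n)$, and $\beta_n$ is bounded if
\begin{equation}\label{logmom}
\E\{|\zeta|^3\log(2+|\zeta|)\}<\infty .
\end{equation}
All the statements below remain true with $H_n$ in place of $F_n$.

\begin{theoreme}\label{T1}
Suppose that $\mu\ge0$, and let $A$ range over the adapted sequences with $0<A_0\le A_1\le\dots\le1$. There are $C$ and $n_0$, depending only on the law of $\zeta$, such that for all $n\ge n_0$ and all real $x$
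\begin{equation}\label{t1a}
\biggl|\,\sup_A\bigl(\Phi(x)-F_n(x)\bigr)-\frac{\mu\,\varphi(x)}{6\sqrt n}\,\Lambda(\log n)\biggr|\le\frac{C\beta_n}{\sqrt n},
\end{equation}
\begin{equation}\label{t1b}
\sup_A\bigl(F_n(x)-\Phi(x)\bigr)\le\frac{C\beta_n}{\sqrt n}.
\end{equation}
If $\mu<0$, the same holds with $|\mu|$ for $\mu$ and with $\Phi-F_n$ and $F_n-\Phi$ exchanged.
\end{theoreme}

Taking the supremum over $x$ gives the following.

\begin{cor}\label{C1}
If $\mu\neq0$ and $A$ ranges over the same sequences, then
$$\sup_A\,\sup_{x\in\mathbb R}|F_n(x)-\Phi(x)|\sim\frac{|\mu|}{3\sqrt{2\pi}}\,\frac{\log\log n}{\sqrt n}.$$
Under (\ref{logmom}), the left side equals
$$\frac{|\mu|}{6\sqrt{2\pi n}}\bigl(2\log\log n+\log\log\log n+O(1)\bigr).$$
\end{cor}

We turn to general martingale differences. Suppose that, for a nonincreasing function $G:[0,\infty)\to[0,1]$ with $M=\int_0^\infty G(t)\,dt<\infty$,
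\begin{equation}\label{tail}
\E\bigl(X_{k+1}^2I_{|X_{k+1}|>t}\,|\,\F_k\bigr)\le G(t)\,\sigma_k^2\quad\text{a.s., for all }k\ge0,\ t\ge0 .
\end{equation}
Then (\ref{third}) holds. Let $(\kappa_k)$ be any adapted sequence such that
$$\E(X_{k+1}^3|\F_k)=\kappa_k\sigma_k^2,\qquad|\kappa_k|\le M .$$
The counterpart of (\ref{logmom}) is
\begin{equation}\label{logG}
\int_0^\infty G(t)\log(2+t)\,dt<\infty .
\end{equation}
Such a $G$ exists for uniformly bounded differences, and more generally when $\E(|X_{k+1}|^{3+\rho}|\F_k)\le c\,\sigma_k^2$ for some $c,\rho>0$. For a transform with $|A_k|\le1$ one can take $G(t)=\E(\zeta^2I_{|\zeta|>t})$ and $\kappa_k=\mu A_k$.

\begin{theoreme}\label{T2}
Assume (\ref{tail}) and (\ref{logG}). There are $C$ and $n_0$, depending only on $G$, with the following property. If $n\ge n_0$ and
$$\sum_{k=1}^{\nu(n)}(\kappa_k-\kappa_{k-1})_+\le D\quad\text{a.s.}$$
for a constant $D\ge0$, then for all real $x$
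\begin{equation}\label{t2}
\Phi(x)-F_n(x)\le\frac{D\,\varphi(x)}{6\sqrt n}\,\Lambda\Bigl(\frac{\log n}{D}\Bigr)+\frac{C(1+D)}{\sqrt n},
\end{equation}
the first term being $0$ when $D=0$. If the hypothesis is made on the negative parts of $\kappa_k-\kappa_{k-1}$ instead, the same bound holds for $F_n(x)-\Phi(x)$.
\end{theoreme}

For $\kappa_k\equiv0$ this gives the rate of \cite{WMSF} for stopped sums, with a logarithm in place of the additional power moment. The next result shows that (\ref{t2}) is sharp.

\begin{theoreme}\label{T3}
Assume (\ref{logmom}) and $\mu>0$. Let $-1\le a<1$, $a\ne0$, let $m\ge1$ be an integer, and let $A$ range over the adapted sequences with values in $\{a,1\}$ and at most $m$ upward jumps. Then, for all $n\ge n_0$ and all real $x$,
\begin{equation}\label{t3}
\sup_A\bigl(\Phi(x)-F_n(x)\bigr)=\frac{(1-a)\mu m}{6\sqrt n}\Bigl(\varphi(x)\,\Lambda\Bigl(\frac{\log n}{m}\Bigr)+O(1)\Bigr)+O\Bigl(\frac1{\sqrt n}\Bigr),
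\end{equation}
where $n_0$ and the implied constants depend only on the law of $\zeta$. For $m=1$ this remains true if $A$ is also required to be nondecreasing.
\end{theoreme}

Given $D>0$, choose $m=\lceil2D/\mu\rceil$ and $a$ with $(1-a)\mu m=D$. Then (\ref{t3}) shows that the first term of (\ref{t2}) is attained up to $O((1+D)/\sqrt n)$. It also shows that Bolthausen's rate $n^{-1/2}\log n$ can be reached with a number of jumps of order $\log n$, and cannot be reached with $o(\log n)$ jumps.

For uniformly bounded total variation of $(\kappa_k)$, the exact rate is therefore $n^{-1/2}\log\log n$. For $q$-variation it is a power of the logarithm.

\begin{cor}\label{C2}
Assume (\ref{tail}) and (\ref{logG}), and let $q>1$, $D>0$. If a.s.\ $\sum_i|\kappa_{k_{i+1}}-\kappa_{k_i}|^q\le D^q$ for all $k_0<k_1<\cdots$, then for all large $n$
$$\sup_{x\in\mathbb R}|F_n(x)-\Phi(x)|\le C_{G,q,D}\,\frac{(\log n)^{1-1/q}}{\sqrt n}.$$
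For every $\zeta$ as in Theorem \ref{T3}, this order is attained by transforms which depend on $n$ and satisfy these hypotheses.
\end{cor}

The nearly extremal sequences in Theorems \ref{T1} and \ref{T3} depend on $n$ and $x$. The iterated logarithm also occurs, along a subsequence, for one fixed martingale.

\begin{theoreme}\label{T4}
Let $\zeta$ and $a$ be as in Theorem \ref{T3}, and let $\varepsilon>0$. There is a stopping time $\tau$ with $\PP(\tau<\infty)\le\varepsilon$ such that the transform by $A_k=a+(1-a)I_{k\ge\tau}$ satisfies
$$\limsup_{n\to\infty}\frac{\sqrt n}{\log\log n}\Bigl(\frac12-F_n(0)\Bigr)\ge\frac{(1-a)\mu}{3\sqrt{2\pi}}-\varepsilon .$$
\end{theoreme}

\noindent\textbf{Example.} Let $R_k=\zeta_1+\dots+\zeta_k$, with $\zeta$ as in Theorem \ref{T3}. Take $A_k=-1$ before a stopping time $\tau$ and $A_k=1$ from then on. All conditional variances equal $1$, and for integer $n$ we have $S'_{\nu(n)}=S_n=R_n-2R_{\tau\wedge n}$. Up to sign, this is the random walk reflected at time $\tau$. Theorems \ref{T2} and \ref{T3} give
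$$\sup_\tau\,\sup_{x\in\mathbb R}\bigl|\PP(R_n-2R_{\tau\wedge n}\le x\sqrt n)-\Phi(x)\bigr|=\frac{\mu}{3\sqrt{2\pi n}}\bigl(2\log\log n+\log\log\log n+O(1)\bigr).$$
So a single reflection is enough to destroy the Berry--Esseen rate.

\section{Proof of the Theorems}

Dividing the $X_k$ by $M$ and $n$ by $M^2$ leaves the laws of the normalized sums and the ratios $\kappa_k/\sqrt n$ unchanged. Since $0\le T\Lambda'(T)\le3$, it changes the values of $\Lambda$ in our statements by bounded amounts. We may thus assume that (\ref{tail}) holds with $M=1$ and that $n\ge3$ is real. Then $\sigma_k\le1$, by (\ref{third}) and H\"older's inequality. For transforms, this means that $\zeta$ is divided by $\E|\zeta|^3$, and $\mu$ then stands for $\E\zeta^3/\E\zeta^2$. Until the end of Section \ref{slower}, all constants are absolute and (\ref{logG}) is not used.

Write $\nu=\nu(n)$ and $L=\log n$. For $r\ge1$ and real $y$, put
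$$s=\log r,\qquad z=\frac y{\sqrt r},\qquad p=\frac{\varphi(z)}{\sqrt r},\qquad\psi=\frac pr(1-z^2),\qquad\omega(z)=\frac1{1+z^2}.$$
Given a level $b\in\mathbb R$, a subscript $k\le\nu$ on a function of $(r,y)$ means that it is evaluated at
$$r_k=n+1-V_k,\qquad y_k=b-S_k .$$
Note that $1<r_\nu\le2$, that $r_{k+1}=r_k-\sigma_k^2$ is $\F_k$-measurable, and that $p_0=n^{-1/2}\varphi(b/\sqrt n)+O(n^{-3/2})$ uniformly in $b$. For a bounded adapted sequence $\xi$ define
$$J_b(\xi)=\E\sum_{k<\nu}\xi_k\sigma_k^2\,\psi(r_k,b-S_k).$$
Finally, using regular conditional laws, define the adapted sequence $K(t)=(K_k(t))$ by
$$2\sigma_k^2K_k(t)=\begin{cases}\phantom{-}\E\{(X_{k+1}-t)_+^2|\F_k\},&t>0,\\-\E\{(t-X_{k+1})_+^2|\F_k\},&t<0,\end{cases}$$
with $K_k(t)=0$ where $\sigma_k=0$. Then
\begin{equation}\label{K}
|K_k(t)|\le G(|t|),\qquad\sigma_k^2\int_{\mathbb R}K_k(t)\,dt=\frac{\sigma_k^2\kappa_k}6 .
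\end{equation}

The theorems will be deduced from four groups of inequalities. First, if $|\xi_k|\le B$, then
\begin{equation}\label{I1}
|J_b(\xi)|\le\frac{CBL}{\sqrt n},\qquad|J_{b-t}(\xi)-J_b(\xi)|\le\frac{CB\log(2+|t|)}{\sqrt n}.
\end{equation}
Second, with $b=x\sqrt n$,
\begin{equation}\label{I2}
\biggl|F_n(x)-\Phi(x)-\int_{\mathbb R}J_{b-t}(K(t))\,dt\biggr|\le\frac C{\sqrt n},\qquad|F_n(x)-H_n(x)|\le\frac C{\sqrt n}.
\end{equation}
Third, if $|\xi_k|\le B$ and $\sum_{k=1}^\nu(\xi_k-\xi_{k-1})_+\le D$, then
\begin{equation}\label{I3}
-J_b(\xi)\le Dp_0\,\Lambda\Bigl(\frac{BL}D\Bigr)+\frac{C(B+D)}{\sqrt n}.
\end{equation}
Fourth, for each integer $m\ge1$ there is a sequence $\xi^*$ with values in $\{0,1\}$, having at most $m$ upward and $m-1$ downward jumps, such that
\begin{equation}\label{I4}
-J_b(\xi^*)\ge mp_0\,\Lambda\Bigl(\frac Lm\Bigr)-\frac{Cm}{\sqrt n}.
\end{equation}
Here $\xi_k^*$ is computed from $(V_i,S_i)_{i\le k}$ by a rule which depends only on $n$, $b$ and $m$.

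The following picture explains the function $\Lambda$. Weighting by $p$ amounts to conditioning the martingale to end at $b$. On the logarithmic clock $s$, the process $z_k$ then resembles an Ornstein--Uhlenbeck process observed for a time $L$, and an increase of $\xi$ at time $k$ is rewarded by $z_k^2$. The maximum of such a squared process is $\Lambda(L)+O(1)$ in probability, as in the theorem of Darling and Erd\H os (\cite{DE}, 1956). The proofs do not rely on this picture.

\subsection{Three lemmas}

Smoothing by the remaining variance, the time change and the absorption argument in Lemma \ref{conc} are adapted from Bolthausen \cite{Bol} and from Grama and Haeusler (\cite{GH}, 2000). Let
$$\mathcal L=-\partial_r+\tfrac12\partial_y^2,\qquad\Gamma=-\partial_s+\tfrac12\partial_z^2-\tfrac z2\partial_z .$$
Direct differentiation gives
\begin{equation}\label{gen}
\mathcal L\bigl(p\,w(s,z)\bigr)=\frac pr\,\Gamma w,\qquad\text{in particular}\quad\mathcal Lp=0,\quad\mathcal L(pz^2)=\psi .
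\end{equation}

\begin{lemme}\label{step}
Let $X$ be centred, with $\E|X|^3\le\E X^2=\sigma^2$, and let $r'=r-\sigma^2\ge1$. Suppose that $W$ is smooth and that
$$|\partial_r^i\partial_y^jW(\rho,y)|\le Nr^{-\frac12-i-\frac j2}e^{-y^2/(4r)}\qquad(r'\le\rho\le r,\ y\in\mathbb R,\ i+j\le3).$$
Then
$$|\E W(r',y-X)-W(r,y)-\sigma^2\mathcal LW(r,y)|\le CN\sigma^2r^{-2}\omega(z).$$
\end{lemme}

\noindent\textbf{Proof of Lemma \ref{step}.} We claim that
$$\bigl|W(r',y-X)-W(r',y)+XW_y(r',y)-\tfrac12X^2W_{yy}(r',y)\bigr|\le CN|X|^3r^{-2}\omega(z).$$
If $|z|\le1$ or $|X|\le|y|/2$, this is Taylor's formula. Otherwise $|X|>|y|/2>\sqrt r/2$. The first term is then at most $Nr^{-1/2}\le8N|X|^3r^{-2}|z|^{-3}$ in absolute value, and each of the other three is at most $8N|X|^3r^{-2}e^{-z^2/4}$. This proves the claim. Take expectations, and note that $\sigma\le1$ and
$$W(r',y)+\tfrac12\sigma^2W_{yy}(r',y)=W(r,y)+\sigma^2\mathcal LW(r,y)+O\bigl(N\sigma^4r^{-5/2}e^{-z^2/4}\bigr).\qquad\square$$

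For $t>0$, let $\mathcal T(t)$ be the set of stopping times $\theta$ with $t-1\le V_\theta\le t$. It contains $\nu(t)$. Since $\nu(u)=k$ exactly when $V_k<u\le V_{k+1}$, every nonnegative sequence $(h_k)$ satisfies
\begin{equation}\label{clock}
\sum_{k<\theta}\sigma_k^2h_k=\int_0^{V_\theta}h_{\nu(u)}\,du .
\end{equation}

\begin{lemme}\label{conc}
For all $t>0$, $\theta\in\mathcal T(t)$ and $b\in\mathbb R$, we have $\PP(|S_\theta-b|\le1)\le C/\sqrt t$.
\end{lemme}

\noindent\textbf{Proof of Lemma \ref{conc}.} Fix $d\ge1$ and $t_0>0$. Let $Q\le\sqrt{t_0}$ be the supremum of $\sqrt t\,\PP(|S_\theta-b|\le d)$ over $t\le t_0$, $\theta\in\mathcal T(t)$ and $b\in\mathbb R$. Cutting the line into intervals of length $d$, we get
$$\E\,\omega\Bigl(\frac{b-S_{\nu(u)}}{\sqrt\rho}\Bigr)\le\frac{CQ\sqrt\rho}{d\sqrt u}\qquad(0<u\le t_0,\ \rho\ge d^2).$$
Apply Lemma \ref{step}, conditionally on $\F_k$, to the bounded function $p$ along the path $(t+d^2-V_k,\,b-S_k)$, $k\le\theta$. At time $\nu(u)$ the first coordinate lies between $\rho=t+d^2-u$ and $2\rho$. At time $\theta$ it lies in $[d^2,2d^2]$, so that $p\ge c/d$ on $\{|S_\theta-b|\le d\}$. With (\ref{clock}) we obtain
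$$\frac cd\,\PP(|S_\theta-b|\le d)\le\frac1{\sqrt t}+\frac{CQ}d\int_0^t\frac{du}{\sqrt u\,(t+d^2-u)^{3/2}} .$$
The integral equals $2\sqrt t/(d(t+d^2))\le2/(d\sqrt t)$. Hence $Q\le C_1d+C_1Q/d$ for an absolute constant $C_1\ge1$. The choice $d=2C_1$ bounds $Q$ independently of $t_0$. \quad$\square$

\medskip
We record two consequences. For a function $h(r,y)\ge0$, put
$$h^*(\rho)=\sum_{j\in\mathbb Z}\ \sup\{h(r,y):\ \rho\le r\le\rho+1,\ j\le y\le j+1\}.$$
For instance, $h=r^{-\alpha}\omega(z)$ with $\alpha\ge0$ has $h^*(\rho)\le C\rho^{\frac12-\alpha}$. If $h^*\le g$ with $g$ nonincreasing, then for every level $b$
\begin{equation}\label{occ}
\E\sum_{k<\nu}\sigma_k^2h_k\le C\int_1^{n+1}\frac{g(\rho)\,d\rho}{\sqrt{n+1-\rho}}\le\frac{2C}{\sqrt n}\int_1^{n+1}g(\rho)\,d\rho .
\end{equation}
The first step is (\ref{clock}) and Lemma \ref{conc}. The second is Chebyshev's inequality for the integral of a product of oppositely monotone functions.

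Next, let $\theta\le\nu$ be a stopping time with $\rho\le r_\theta\le\rho+1$ for a constant $\rho\ge1$, for example $\theta=0$ or $\theta=\nu$. Then
\begin{equation}\label{fixed}
\E\{p_\theta(1+z_\theta^2)\}\le\frac C{\sqrt n}.
\end{equation}
Indeed $p(1+z^2)\le Cr^{-1/2}\omega(z)$, which suffices if $\rho\ge n/2$. If $\rho<n/2$, use also Lemma \ref{conc} with $t=n+1-\rho$.

We call a smooth function $w(s,z)$ \emph{regular on} $\{s\ge s_*\}$, where $s_*\ge0$, if on this set
$$|\partial_s^i\partial_z^jw|\le C_0(1+s)(1+|z|)^{3}\qquad(i+j\le3).$$
In every application $C_0$ will be an absolute constant.

\begin{lemme}\label{transfer}
Let $w$ be regular on $\{s\ge s_*\}$ and let $W=pw$. Let $\xi$ be adapted and such that, for $k<\nu$, $|\xi_k|\le B$ and $\xi_k=0$ whenever $s_{k+1}<s_*$. Then
$$\biggl|\E\sum_{k<\nu}\xi_k\Bigl(W_{k+1}-W_k-\sigma_k^2\,\frac{p_k}{r_k}\,(\Gamma w)_k\Bigr)\biggr|\le\frac{CC_0B}{\sqrt n}.$$
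\end{lemme}

\noindent\textbf{Proof of Lemma \ref{transfer}.} The function $W$ is uniformly Lipschitz in $y$, so the conditional variance of $W_{k+1}$ given $\F_k$ is at most a constant times $\sigma_k^2$. As $V_\nu<n$, the martingale with increments $I_{k<\nu}\,\xi_k(W_{k+1}-\E(W_{k+1}|\F_k))$ is bounded in $L^2$. We may therefore replace $W_{k+1}$ by $\E(W_{k+1}|\F_k)$. Since $r_k/2\le r_{k+1}\le r_k$, Lemma \ref{step} applies with $N=CC_0(1+s_k)$. By (\ref{gen}), the $k$th term is then at most $CC_0B\sigma_k^2(1+s_k)r_k^{-2}\omega(z_k)$ in absolute value. Now use (\ref{occ}) with the integrable function $g(\rho)=C(1+\log\rho)\rho^{-3/2}$. \quad$\square$

\subsection{Proof of the Inequalities (\ref{I1})}

We have $|\psi|\le Cr^{-3/2}\omega(z)$ and $|\psi_y|\le Cr^{-2}\omega(z)$. The first inequality is (\ref{occ}) with $g(\rho)=C/\rho$.

For the second, put $\rho_0=2+t^2$. In each of $J_b$ and $J_{b-t}$, the terms with $r_k\le\rho_0$ contribute at most $CBn^{-1/2}\log\rho_0$, by (\ref{occ}) with $g(\rho)=C\rho^{-1}I_{\rho\le\rho_0}$. For the remaining terms, write the difference of the two values of $\psi$ as the integral of $\psi_y$ over the levels between $b-t$ and $b$. At each level apply (\ref{occ}) to $h=|\psi_y|I_{r>\rho_0}$, with $g(\rho)=C\max(\rho,\rho_0)^{-3/2}$. These terms contribute at most $CB|t|(n\rho_0)^{-1/2}\le CBn^{-1/2}$.

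\subsection{Proof of the Inequalities (\ref{I2})}

Let $U(r,y)=\Phi(z)$, so that $U_r=U_{yy}/2$ and $U_{yyy}=-\psi$. On $\{k<\nu\}$, Taylor's formula with integral remainder gives
$$\E(U_{k+1}|\F_k)=U(r_{k+1},y_k)+\sigma_k^2\,U_r(r_{k+1},y_k)+\sigma_k^2\int_{\mathbb R}K_k(t)\,\psi(r_{k+1},y_k-t)\,dt .$$
Since $|U_{rr}|\le Cr^{-2}\omega(z)$, the first two terms add up to $U_k+O(\sigma_k^2r_k^{-2}\omega(z_k))$. Since $|\psi_r|\le Cr^{-2}\omega(z)$, replacing $r_{k+1}$ by $r_k$ in the last term costs at most
$$C\sigma_k^2\int_{\mathbb R}G(|t|)\,r_k^{-2}\,\omega\Bigl(\frac{y_k-t}{\sqrt{r_k}}\Bigr)dt .$$
We sum over $k$, using that $U$ is bounded, and apply (\ref{occ}) at the levels $b$ and $b-t$. This yields
$$\E U_\nu-U_0=\int_{\mathbb R}J_{b-t}(K(t))\,dt+O(n^{-1/2}).$$
Here $U_0=\Phi(x)+O(1/n)$. Moreover $|U_\nu-I_{S_\nu\le b}|\le\Phi(-|y_\nu|/\sqrt2)\le C\omega(y_\nu)$, and $\E\,\omega(y_\nu)\le C/\sqrt n$ by Lemma \ref{conc}. The first inequality follows.

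The indicators of $\{S_\nu\le b\}$ and $\{S'_\nu\le b\}$ can differ only if $|X_{\nu+1}|\ge|y_\nu|$. Given $\F_\nu$, this has probability at most $\min(1,y_\nu^{-2})\le2\omega(y_\nu)$. This proves the second inequality, which in turn transfers all our results from $F_n$ to $H_n$.

\subsection{Proof of the Inequality (\ref{I3})}

We may assume $B,D>0$, since the case $D=0$ follows by letting $D\downarrow0$. Put $\lambda=\Lambda(BL/D)$. From the definition of $\Lambda$,
\begin{equation}\label{lam}
\sqrt{1+\lambda}\;e^{-\lambda/2}\le\frac{CD}{BL}.
\end{equation}
In view of (\ref{gen}), we use a smooth truncation of $z^2$ at the height $\min(\lambda,s)$. Let
$$w(s,z)=\log\frac3{e^{-z^2}+e^{-\lambda}+e^{-s}},\qquad\ell(s)=\log\frac3{e^{-\lambda}+e^{-s}} .$$
For $s\ge0$ we have
$$0\le w\le\ell\le\log3+\min(\lambda,s),\qquad w\le\log3+z^2 .$$
Each derivative of positive order of $(a_1,a_2,a_3)\mapsto\log\sum e^{-a_i}$ is bounded, and the same is true with two variables. So $w$ and $\ell$ are regular on $\{s\ge0\}$, uniformly in $\lambda$.

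We first estimate the cost of the truncation. Put
$$\delta=\frac{e^{-\lambda}+e^{-s}}{e^{-z^2}+e^{-\lambda}+e^{-s}}\le\min(1,e^{z^2-\lambda})+\min(1,e^{z^2-s}).$$
Then $w_z=2z(1-\delta)$, $\delta_z=2z\delta(1-\delta)$ and $0\le w_s\le\delta$. Hence
$$|\Gamma w-(1-z^2)|=|w_s+\delta(1-z^2)+2z^2\delta(1-\delta)|\le3(1+z^2)\delta .$$
For $v\ge0$, splitting the integral at $z^2=v$ gives
$$\int_{\mathbb R}(1+z^2)\min(1,e^{z^2-v})\varphi(z)\,dz\le C\sqrt{1+v}\;e^{-v/2}.$$
The function $h=r^{-1}p\,(1+z^2)\delta$ satisfies $|h_r|+|h_y|\le Cr^{-2}\omega(z)$. Comparing its supremum on each unit square with its mean on the side $r=\rho$, we find
$$h^*(\rho)\le\int_{\mathbb R}h(\rho,y)\,dy+\frac C{\rho^{3/2}}\le\frac{C\sqrt{1+\lambda}\;e^{-\lambda/2}}\rho+\frac{C(1+\log\rho)}{\rho^{3/2}} .$$
Let $W=pw$. By (\ref{occ}), (\ref{lam}) and Lemma \ref{transfer},
\begin{equation}\label{trunc}
\biggl|J_b(\xi)-\E\sum_{k<\nu}\xi_k(W_{k+1}-W_k)\biggr|\le\frac{C(B+D)}{\sqrt n}.
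\end{equation}

Summation by parts gives
\begin{equation}\label{abel}
-\sum_{k<\nu}\xi_k(W_{k+1}-W_k)=\xi_0W_0-\xi_\nu W_\nu+\sum_{k=1}^\nu(\xi_k-\xi_{k-1})W_k .
\end{equation}
By (\ref{fixed}), the first two terms on the right have expectation at most $CB/\sqrt n$. Put $d_k=(\xi_k-\xi_{k-1})_+$ and $\overline W=p\ell$. Since $0\le W\le\overline W$, the last sum is at most $\sum_{k=1}^\nu d_k\overline W_k$.

The sequence $\eta_k=D-\sum_{i=1}^kd_i$ is adapted and lies in $[0,D]$ for $k\le\nu$. The identity (\ref{abel}), written for $\eta$ and $\overline W$, shows that
$$\sum_{k=1}^\nu d_k\overline W_k\le D\,\overline W_0+\sum_{k<\nu}\eta_k(\overline W_{k+1}-\overline W_k).$$
As $\Gamma\ell=-\ell'\le0$, Lemma \ref{transfer} bounds the expectation of the last sum by $CD/\sqrt n$. Finally $\overline W_0\le(\lambda+\log3)p_0$. Together with (\ref{trunc}), this proves (\ref{I3}).

\subsection{Proof of the Inequality (\ref{I4})}\label{slower}

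Consider the even nonnegative function
$$f(z)=2\int_0^ze^{u^2/2}\int_0^ue^{-v^2/2}\,dv\,du .$$
It satisfies $f''=zf'+2$, that is $\Gamma f=1$. The use of this function to estimate Ornstein--Uhlenbeck maxima is classical; see Graversen and Peskir (\cite{GP}, 2000). The ratio of $1+f(z)$ to $e^{z^2/2}/(1+|z|)$ is continuous and positive, and it tends to $\sqrt{2\pi}$ as $|z|\to\infty$. Consequently
\begin{equation}\label{f}
\Lambda(f(z))\le z^2+C,\qquad|f^{(j)}(z)|\le C(1+|z|)^j(1+f(z))\quad(j\le3).
\end{equation}
In the first bound, the term $-2\log(1+|z|)$ coming from $2\log(e+f)$ is cancelled by $\log\log(e+f)$.

For $0\le\alpha\le L$, let $\theta(\alpha)=\inf\{k\ge0:\ V_k\ge n-e^\alpha\}$. Then
$$\theta(L)=0,\qquad\theta(\alpha)\le\nu,\qquad e^\alpha\le r_{\theta(\alpha)}\le e^\alpha+1 .$$
For $T>0$ with $\alpha+T\le L$, let $\tau(\alpha,T)$ be the first $k\ge\theta(\alpha+T)$ such that
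$$f(z_k)\ge1+s_k-\alpha\qquad\text{or}\qquad k=\theta(\alpha).$$
Write $Z=pz^2$.

\begin{lemme}\label{stop}
We have $\E Z_{\tau(\alpha,T)}\ge p_0\Lambda(T)-C/\sqrt n$.
\end{lemme}

\noindent\textbf{Proof of Lemma \ref{stop}.} Write $\tau=\tau(\alpha,T)$ and $\theta=\theta(\alpha+T)$. Fix a smooth nondecreasing function $\chi$ which is the identity on $(-\infty,1]$ and is constant on $[2,\infty)$. For $s\ge\alpha$, put $v=1+s-\alpha\in[1,1+s]$ and
$$w(s,z)=\Lambda(v)+v\Lambda'(v)\,\chi\bigl(f(z)/v\bigr).$$
The derivatives of $\chi(f/v)$ vanish unless $f\le2v$. So (\ref{f}) shows that $w$ is regular on $\{s\ge\alpha\}$, uniformly in $\alpha$. On the open set where $f<v$ we have $w=\Lambda(v)+\Lambda'(v)f$, and since $\Lambda$ is concave,
$$\Gamma w=-\Lambda'(v)-\Lambda''(v)f+\Lambda'(v)\ge0 .$$
Lemma \ref{transfer} with $\xi_k=I_{\theta\le k<\tau}$ therefore gives
$$\E(p_\tau w_\tau)\ge\E(p_\theta w_\theta)-\frac C{\sqrt n}\ge\Lambda(T)\,\E p_\theta-\frac C{\sqrt n}.$$
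The constant function $\Lambda(T)$ is regular on $\{s\ge\alpha+T\}$, because $\Lambda(T)\le C(1+s)$ there. Lemma \ref{transfer} with $\xi_k=I_{k<\theta}$ thus gives
$$\Lambda(T)\,\E p_\theta\ge\Lambda(T)p_0-\frac C{\sqrt n}.$$
At time $\tau$, either $v\le f(z)$ or $v\le1+\log2$. In both cases $w_\tau\le z_\tau^2+C$, by (\ref{f}) and because $v\Lambda'(v)\chi$ is bounded. Hence $\E Z_\tau\ge\E(p_\tau w_\tau)-C\,\E p_\tau$. Finally $\E p_\tau\le C/\sqrt n$, by Lemma \ref{transfer} for the constant function $1$ and $\xi_k=I_{k<\tau}$. \quad$\square$

\medskip
Now let $T=L/m$, $\theta_j=\theta(jT)$ and $\tau_j=\tau(jT,T)$, so that
$$0=\theta_m\le\tau_{m-1}\le\theta_{m-1}\le\dots\le\theta_1\le\tau_0\le\nu .$$
Put $\xi^*_k=1$ if $k\ge\tau_0$, or if $\tau_j\le k<\theta_j$ for some $1\le j<m$. Put $\xi^*_k=0$ otherwise. This sequence has at most $m$ upward and $m-1$ downward jumps, and $\xi_k^*$ is determined by $(V_i,S_i)_{i\le k}$. By Lemma \ref{transfer} with $w=z^2$,
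$$-J_b(\xi^*)=\sum_{j=0}^{m-1}\E Z_{\tau_j}-\sum_{j=1}^{m-1}\E Z_{\theta_j}-\E Z_\nu+O(n^{-1/2}).$$
Lemma \ref{stop} and (\ref{fixed}) now give (\ref{I4}).

\subsection{Proof of Theorems \ref{T1}, \ref{T2} and \ref{T3}}

From now on, constants may depend on $G$ or on the law of $\zeta$. Let $b=x\sqrt n$. Since $D\Lambda(L/D)\le C(D+L)$, we may replace $p_0$ by $\varphi(x)/\sqrt n$ in the main terms below. Applying (\ref{I3}) with $D=0$ to $\xi=\pm1$ gives $J_b(1)=O(n^{-1/2})$. By (\ref{K}) and (\ref{I2}),
\begin{equation}\label{rep}
F_n(x)-\Phi(x)=\frac16J_b(\kappa)+\int_{\mathbb R}\bigl\{J_{b-t}(K(t))-J_b(K(t))\bigr\}\,dt+O(n^{-1/2}).
\end{equation}

\noindent\emph{Theorem \ref{T2}.} By (\ref{I1}) with $B=G(|t|)$, and by (\ref{logG}), the integral in (\ref{rep}) is $O(n^{-1/2})$. Thus
\begin{equation}\label{rep2}
F_n(x)-\Phi(x)=\frac16J_b(\kappa)+O(n^{-1/2}).
\end{equation}
It remains to apply (\ref{I3}), with $B=1$, to $\kappa$ or to $-\kappa$.

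\medskip
\noindent\emph{Theorem \ref{T3}.} All the transforms considered satisfy (\ref{tail}) and (\ref{logG}) with the same $G$. Write $A=a+(1-a)\xi$ with $\xi_k\in\{0,1\}$. By (\ref{rep2}),
\begin{equation}\label{rep3}
\Phi(x)-F_n(x)=-\frac{(1-a)\mu}6J_b(\xi)+O(n^{-1/2}).
\end{equation}
The upper bound is (\ref{I3}) with $B=1$ and $D=m$. For the lower bound, define the transform recursively: $(V_i,S_i)_{i\le k}$ determines $\xi^*_k$, we put $A_k=a+(1-a)\xi_k^*$, and $A_k$ and $\zeta_{k+1}$ determine $V_{k+1}$ and $S_{k+1}$. Then (\ref{I4}) applies to this martingale. For $m=1$ the resulting sequence $A$ is nondecreasing.

\medskip
\noindent\emph{Theorem \ref{T1}.} Here (\ref{logG}) may fail, and we use monotonicity to control the integral in (\ref{rep}). Let $K^\zeta(t)$ be the nonrandom value of $K_k(t)$ when $A_k=1$. By scaling, $K_k(t)=K^\zeta(t/A_k)$. The function $K^\zeta$ is monotone on each open half-line. So for each fixed $t\ne0$, the sequence $K(t)$ is monotone in $k$ and bounded by $G(|t|)$. Applying (\ref{I3}) to $\pm K(t)$, we get
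$$|J_{b'}(K(t))|\le\frac{C\,G(|t|)\log(2+L)}{\sqrt n}\qquad\text{for every level }b'.$$
Together with (\ref{I1}), this bounds the integral in (\ref{rep}) by
$$\frac C{\sqrt n}\int_0^\infty G(t)\log\bigl(2+\min(t,L)\bigr)\,dt\le\frac{C\beta_n}{\sqrt n}.$$
As $\beta_n$ is bounded away from $0$, we have, uniformly in $A$ and $x$,
$$\Phi(x)-F_n(x)=-\frac\mu6J_b(A)+O\Bigl(\frac{\beta_n}{\sqrt n}\Bigr).$$
By (\ref{I3}), applied to $A$ with $B=D=1$ and to $-A$ with $B=1$, $D=0$,
$$-\frac C{\sqrt n}\le-J_b(A)\le p_0\Lambda(L)+\frac C{\sqrt n}.$$
For $0<a<1$, the recursively defined sequence $A=a+(1-a)\xi^*$ with $m=1$ is admissible. By (\ref{I4}) it satisfies $-J_b(A)\ge(1-a)p_0\Lambda(L)-C/\sqrt n$, with $C$ independent of $a$. Letting $a\downarrow0$ completes the proof, for either sign of $\mu$. \quad$\square$

\subsection{Proof of Corollary \ref{C2}}

Constants may now depend also on $q$ and $D$. By (\ref{rep2}) it suffices to bound $J_b(\xi)$ for $\xi=\kappa/D$. We use the usual approximation by successive exit times. For $j\ge0$, let $\xi_0^{(j)}=\xi_0$ and
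$$\xi_k^{(j)}=\begin{cases}\xi_k&\text{if }|\xi_k-\xi_{k-1}^{(j)}|>2^{-j},\\\xi^{(j)}_{k-1}&\text{otherwise.}\end{cases}$$
This sequence is adapted and stays within $2^{-j}$ of $\xi$. Its jumps exceed $2^{-j}$ in size and the sum of the $q$th powers of their sizes is at most $1$, so its total variation is at most $2^{j(q-1)}$. The sequence $\xi^{(0)}$ has no jumps, whence $J_b(\xi^{(0)})=O(n^{-1/2})$ by (\ref{I3}). For $j\ge1$, the sequence $\xi^{(j)}-\xi^{(j-1)}$ is bounded by $3\cdot2^{-j}$ and has total variation at most $3\cdot2^{j(q-1)}$.

Choose the integer $N\ge0$ with $2^{Nq}\le L<2^{(N+1)q}$. Apply (\ref{I3}) to $\pm(\xi^{(j)}-\xi^{(j-1)})$ for $1\le j\le N$, and (\ref{I1}) to $\xi-\xi^{(N)}$. Since $\Lambda(2^{-jq}L)\le C(1+N-j)$,
$$\sqrt n\,|J_b(\xi)|\le C+C\sum_{j=1}^N2^{j(q-1)}(1+N-j)+C2^{-N}L\le CL^{1-1/q}.$$

For the lower bound, use Theorem \ref{T3} with $x=0$, $m=\lfloor L/T_0\rfloor$ and $(1-a)\mu=D(3m)^{-1/q}$, so that $0<a<1$ for large $n$. The sequence $\kappa=\mu A$ has at most $3m$ jumps, so it satisfies the hypothesis on the $q$-variation. If the constant $T_0$ is large enough, the bracket in (\ref{t3}) is at least $1$. The right side of (\ref{t3}) is then at least $cL^{1-1/q}/\sqrt n$ for large $n$. \quad$\square$

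\subsection{Proof of Theorem \ref{T4}}

Take $b=0$. Let $\bar S_k=a(\zeta_1+\dots+\zeta_k)$, and let $\bar\nu(n)$ be the nonrandom value of $\nu(n)$ for this walk. Let $Z_k^n$ be the value of $Z_k$ for this walk when $k\le\bar\nu(n)$, and put $Z_k^n=0$ for $\bar\nu(n)<k\le\infty$.

For any stopping time $\tau$, the transform by $A_k=a+(1-a)I_{k\ge\tau}$ has the same $(V_k,S_k)$ as the walk for $k\le\tau$. In particular $\tau\le\nu$ if and only if $\tau\le\bar\nu(n)$. By Lemma \ref{transfer} with $w=z^2$ and by (\ref{fixed}), the sequence $\xi_k=I_{k\ge\tau}$ satisfies $-J_0(\xi)=\E Z_\tau^n+O(n^{-1/2})$. So (\ref{rep3}) and (\ref{I3}) give
\begin{equation}\label{single}
\frac12-F_n(0)=\frac{(1-a)\mu}6\,\E Z_\tau^n+O(n^{-1/2}),\qquad\E Z_\tau^n\le\frac{C\Lambda(L)}{\sqrt n}.
\end{equation}
The last bound holds in the same way at every level $b$.

For large $n$, let $\tau'$ be the time $\tau(0,L-4\log L)$ of Lemma \ref{stop}, computed for the walk. Then $r_{\tau'}\le2n/L^4$. Put $\tau^n=\tau'$ if $|\bar S_{\tau'}|\le\sqrt n/L$, and $\tau^n=\infty$ otherwise. In the second case $z_{\tau'}^2\ge L^2/2$, so that $Z^n_{\tau'}\le C/n$. Lemma \ref{stop} therefore yields
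$$\E Z^n_{\tau^n}\ge\bigl(\varphi(0)-o(1)\bigr)\frac{\Lambda(L)}{\sqrt n}.$$
On the other hand, by Lemma \ref{conc} and Chebyshev's inequality,
$$\PP(\tau^n<\infty)\le\PP\bigl(|\bar S_{\bar\nu(n)}|\le2\sqrt n/L\bigr)+\PP\bigl(|\bar S_{\bar\nu(n)}-\bar S_{\tau'}|>\sqrt n/L\bigr)\le\frac CL .$$

Let $0<\varepsilon'\le\varepsilon$. Choose large $n_1,n_2,\dots$ with $n_i\ge4n_{i-1}$ and $\sum_i\PP(\tau^{n_i}<\infty)\le\varepsilon'$. Then $\tau^{n_i}>k_i:=\bar\nu(n_{i-1})$ for $i\ge2$. Put $\tau=\inf_i\tau^{n_i}$, so that $\PP(\tau<\infty)\le\varepsilon'$. Outside the event $\{\tau\le k_i\}\in\F_{k_i}$ we have $Z_\tau^{n_i}=Z^{n_i}_{\tau^{n_i}}$. Given $\F_{k_i}$, the walk starts afresh, with level $-\bar S_{k_i}$ and with a remaining horizon between $n_i/2$ and $n_i$. The last bound in (\ref{single}) thus gives
$$\E\bigl(Z^{n_i}_{\tau^{n_i}}\,\big|\,\F_{k_i}\bigr)\le\frac{C\Lambda(\log n_i)}{\sqrt{n_i}},\qquad\text{whence}\qquad\E Z_\tau^{n_i}\ge\bigl(\varphi(0)-C\varepsilon'-o(1)\bigr)\frac{\Lambda(\log n_i)}{\sqrt{n_i}} .$$
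Inserting this in (\ref{single}) and taking $\varepsilon'$ small enough proves the theorem. \quad$\square$

\end{document}
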